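# THE PRICE OF NOT RESTARTING: WORST-CASE EXPONENTS FOR BLACK-BOX QUASAR-CONCAVE UTILITY IN CONTINUING MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradients for average path-dependent utility (APDU) can be estimated from increments of a black-box utility along one continuing trajectory. We ask how fast any method can learn from these increments. We consider finite ergodic MDPs and smooth functionals of the empirical occupancy measure that are $\kappa$-quasar-concave with $\kappa\ge2$, so that every first-order stationary point is optimal. When the functional is known, $T$ steps give error $\widetilde O(T^{-1/2})$. We show that with black-box increments, even exact ones, the best exponent valid for all action spaces is $1/\kappa$ instead. We then let the learner restart the utility evaluator, splitting the trajectory into $n$ runs. With Gaussian observation noise, the best such exponent is $\frac12\left[1-(1-2/\kappa)^n\right]$. An actor–critic method attains these exponents. Our lower bounds apply to all randomized learners and approach them as the number of actions grows. We also exhibit a one-state problem that needs exponentially many steps without restarts and polynomially many with them.

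## 1 INTRODUCTION

Suppose that a server is scored on the mix of decisions it has made since it was switched on. The scoring rule is hidden, and the controller sees how the score changes after each decision. It can change its policy at once, but it cannot erase its record. After $t$ steps, one decision moves the empirical mix by only $O(1/t)$.

Anonymous (2027) introduced APDU for continuing problems of this kind. For a nonlinear functional $F$, their Appendix D.3 uses the path utility and objective

$$u(\tau_{0:t})=t\,F(\widehat\mu_t),\qquad J^u(\pi)=F(\mu_\pi), \tag{1}$$

where $\widehat\mu_t$ is the empirical state–action occupancy and $\mu_\pi$ is the stationary one. Under a condition on a residual term, they recover the policy gradient from increments of $u$ without knowledge of $F$. Their definition keeps the evaluator running, although they also mention reinitializing it. They prove no convergence rate for either choice.

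We show that this choice affects the exponent of the rate. Throughout, the MDP is finite and ergodic, and $F$ is smooth and $\kappa$-quasar-concave with $\kappa\ge2$ (Sections 3 and 4). For a learner that uses $n$ consecutive runs of the evaluator, put

$$\beta_n:=\tfrac12\left[1-(1-2/\kappa)^n\right],\qquad \beta_0:=0. \tag{2}$$

In particular, $\beta_1=1/\kappa$.

**Contributions.** First, we prove a lower bound. Suppose that $n=1$ or that the feedback has Gaussian noise. On *every* ergodic MDP with at least $8m^2$ actions, where $m\ge3n$, every learner has worst-case error $\Omega(T^{-\beta_n-6n/m})$. The hard utilities rank policies exactly as a concave utility does.

Second, we give an actor–critic method with error $\widetilde O(T^{-\beta_n})$ that knows neither $F$ nor the transition kernel. In the cases above, $\beta_n$ is therefore the best exponent valid for all action spaces. Finally, we derive an exponential separation between learners with and without restarts. We also show that, for fixed $\kappa>2$ and noisy feedback, recovering the square-root rate takes $\Theta(\log\log T)$ runs.

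## 2 RELATED WORK

**APDU and general utilities.** We take the feedback model, the proxy reward and the homogeneous extension of $F$ from Anonymous (2027). General-utility RL usually assumes that $F$ is known (Cheung, 2019; Zhang et al., 2020). For known concave scalarizations, Ganesh & Aggarwal (2026) obtain sample complexity $O(\epsilon^{-2})$. A known functional can be evaluated at any occupancy, so the obstruction studied here does not arise.

**Optimizing empirical proportions.** The closest model is that of Berthet & Perchet (2017), who minimize an unknown convex function of the proportions of past actions using gradient estimates. They observe that the proportions follow Frank–Wolfe dynamics with the forced step size $1/t$, and obtain error $\widetilde O(T^{-1/2})$. We use their observation. Their lower bounds come from statistical noise. Our single-run bound holds with exact feedback, and the learner may output any policy.

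**Quasar-convexity.** This relaxation of convexity is due to Hardt et al. (2018). When query points are unrestricted, $\kappa$ enters the complexity as a polynomial factor, both without constraints (Hinder et al., 2020) and with them (Martínez-Rubio, 2025). It is classical that a poorly tuned step size $c/t$ can damage the exponent of a particular algorithm (Nemirovski et al., 2009). We prove such a loss for all algorithms.

**Techniques.** Revealing hidden parameters one at a time follows the chain constructions of oracle complexity (e.g., Carmon et al., 2020). In those constructions each link costs one more query. Here each link multiplies the length of the run. Our algorithm runs a bandit learner in each state on importance-weighted window returns, as Wei et al. (2020) do for additive rewards. The $\log\log T$ threshold resembles that of batched bandits (Perchet et al., 2016), although our learner is fully adaptive.

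## 3 PRELIMINARIES

**Continuing MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, let $\mathcal X=\mathcal S\times\mathcal A$, and let $P$ be the transition kernel. Write $\Delta$ for the simplex over $\mathcal X$ and $\delta_x$ for its vertices. We call the MDP *ergodic* if every stationary policy induces an irreducible aperiodic chain.

By compactness, there is then an integer $D$ with two properties under every stationary policy. The laws of $S_D$ from any two initial states are within total variation $1/2$. From any initial state, any given state occurs among $S_0,\dots,S_{D-1}$ with probability at least $1/2$.

**Occupancy measures.** A policy has stationary occupancy $\mu_\pi(s,a)=d_\pi(s)\pi(a\mid s)$. These measures form a convex polytope $\mathcal P\subseteq\Delta$ (Puterman, 2014).

**Proxy rewards.** Following Anonymous (2027), define

$$r_\mu(x):=F(\mu)+\langle\nabla F(\mu),\delta_x-\mu\rangle,\qquad U(N):=\|N\|_1\,F(N/\|N\|_1),$$

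for $N\in\mathbb R_+^{\mathcal X}$, with $U(0)=0$. Differentiation gives $\partial_xU(N)=r_{N/\|N\|_1}(x)$. Hence

$$U(N+\delta_x)-U(N)=\int_0^1 r_{\mu(z)}(x)\,dz,\qquad \mu(z)=\frac{N+z\delta_x}{\|N\|_1+z}. \tag{3}$$

## 4 APDU WITH A LIMITED NUMBER OF RESTARTS

The evaluator stores a vector $N$ of state–action counts, initially zero. After playing $X_t=(S_t,A_t)$, the learner observes

$$y_t=U(N+\delta_{X_t})-U(N)+\sigma\xi_t, \tag{4}$$

and $N$ increases by $\delta_{X_t}$. The $\xi_t$ are independent standard Gaussians, and $\sigma\in[0,1]$. For $\sigma=0$, the learner sees every increment of the utility in Eq. 1.

A *restart* sets $N$ to zero and leaves the MDP state unchanged. An *$n$-run learner* restarts at most $n-1$ times. Its actions and restart times may be randomized and may depend on the whole history. After $T\ge2$ steps, it returns a stationary policy $\widehat\pi$. We measure

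$$\operatorname{gap}(\widehat\pi):=\max_{\mu\in\mathcal P}F(\mu)-F(\mu_{\widehat\pi}).$$

We make two assumptions on the functional.

- **Assumption 1: smoothness.** $F$ is $C^2$ near $\Delta$. On $\Delta$, it and all its first and second partial derivatives are bounded by $1$ in absolute value.
- **Assumption 2: $\kappa$-quasar-concavity.** For some maximizer $\mu^*=\mu_{\pi^*}$ and all $\mu\in\mathcal P$,
$$F(\mu^*)-F(\mu)\le\kappa\,\langle\nabla F(\mu),\mu^*-\mu\rangle=\kappa\,\langle r_\mu,\mu^*-\mu\rangle .$$

Assumption 2 says that the current proxy reward credits the optimal policy with at least a $1/\kappa$ fraction of its true advantage. Concave functionals satisfy it for every $\kappa\ge1$. A reward-to-cost ratio $\langle r,\mu\rangle/\langle c,\mu\rangle$ with $c>0$ satisfies it for $\kappa=\max c/\min c$. We always take $\kappa\ge2$.

## 5 INTRODUCING RANKED UTILITIES

**Motivation for the construction.** We build an evaluator with $m$ ranked preferences. Each preference affects the score only when all higher-ranked ones are nearly satisfied. By the time it becomes visible, the learner has violated it on a fixed fraction of the current run. To expose the next preference, the learner must restart or dilute these violations. Dilution multiplies the length of the run by a factor $R$, but improves the gap by a factor of only about $R^{1/\kappa}$.

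**The construction.** Fix an integer $m\ge3$ and a real $R\ge2$. Set

$$\eta=\frac1{12mR},\qquad q=m\kappa,\qquad \lambda=\frac\eta q,\qquad c=\frac{\eta^2}{200\kappa^3m^5}.$$

Suppose $|\mathcal A|\ge8m^2$. Give each action a label $(j,l)\in[m]\times[8m]$, using every label. We call $j$ the action's *group*. Let $p_{j,l}(\mu)$ be the total mass on actions labelled $(j,l)$, and let $p_j=\sum_lp_{j,l}$. For a hidden vector $b\in[8m]^m$, define the violations

$$v_0=\big\|(p_j-1/m)_{j\in[m]}\big\|_2,\qquad v_j=\Big|\sum_{l\ne b_j}p_{j,l}\Big|\quad(1\le j\le m).$$

They are convex in $\mu$ and at most $1$ on $\Delta$. The corresponding penalties are

$$g_j=\eta^jg(v_j),\qquad g(x)=\frac{x^q}{(x+\lambda)^{q-1}}\quad(x\ge0).$$

The function $g$ is increasing. It is convex because it is the perspective of $x^q$ restricted to a line. Bernoulli's inequality gives

$$x-\eta\le g(x)\le x. \tag{5}$$

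We combine the penalties with the Orlicz norm

$$\|y\|_\psi=\inf\Big\{w>0:\sum_{i=0}^m(2y_i/w-1)_+^3\le1\Big\},\qquad y\in\mathbb R_+^{m+1}.$$

It is convex and monotone, and $\max_i y_i\le\|y\|_\psi\le2\max_i y_i$. Entries at most $\frac12\max_iy_i$ can be replaced by zero without changing its value. For $1\le j\le m+1$, put

$$G_j=\|(g_0,\dots,g_{j-1},0,\dots,0)\|_\psi,\qquad F_j=-c\,G_j^{1/\kappa}. \tag{6}$$

The hard functional is $F^b:=F_{m+1}$, an increasing transform of the concave function $-G_{m+1}$. The truncation $F_j$ depends on $b$ only through $b_1,\dots,b_{j-1}$.

**Lemma 1.** *Every $F^b$ satisfies Assumptions 1 and 2, and $\max_{\mathcal P}F^b=0$.*

**Lemma 2.** *For $j\in[m]$, let $E_j=\{\mu\in\Delta:\max_{i<j}g_i(\mu)\le2\eta^j\}$. Then:*

1. *$E_1\supseteq\dots\supseteq E_m$, and on $E_j$ we have $v_i\le3\eta$ for all $i<j$.*
2. *$F^b=F_j$ on $\Delta\setminus E_j$.*
3. *At every count vector, the one-step increments of $F^b$ and $F_j$ differ by at most $\eta^{j/\kappa}/(40m^3)$.*

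Both lemmas are proved in Appendix A. They lead to our main result, proved in Appendix B.

**Theorem 1 (Lower bound).** *Let $\kappa\ge2$, $R\ge2$ and $m\ge\max\{3,n\}$. Fix any ergodic MDP with at least $8m^2$ actions. Set*

$$(\beta,T')=\begin{cases}(n/\kappa,\ T)&\text{if }\sigma=0,\\ (\beta_n,\ T/\sigma^2)&\text{if }\sigma>0.\end{cases}$$

*Suppose $T'<R^{m/(\kappa\beta)-1}$. For every $n$-run learner, even one that knows the MDP, there is a vector $b$ such that under $F^b$, with probability at least $3/4$,*

$$\operatorname{gap}(\widehat\pi)\ge\frac{(12mR)^{-2-(m+1)/\kappa}}{200\kappa^3m^5}. \tag{7}$$

## 6 ALGORITHM

Like the AUAC algorithm of Anonymous (2027), our method uses window increments as action-value targets. Set $H=D\lceil\log_2T\rceil+1$. A run consists of $K$ blocks of $2H$ steps. It begins by replaying the previous run's output, which places the new empirical occupancy near the solution already found.

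**Algorithm 1** RUN$(\pi,k_0,K)$

**Require:** A fresh evaluator, a policy $\pi$, and integers $1\le k_0\le K$.

1. Play $\pi_k=\pi$ in blocks $k<k_0$.
2. **For** $k=k_0,\dots,K$:
   - If $k=k_0$ or $k$ is a power of two, set $\pi_k$ to the uniform policy.
   - Play $\pi_k$ for one block.
   - For each state $s$ seen in the block's first $H$ steps, let $a$ be the action at its first occurrence. Let $Y$ be the sum of the $H$ observations beginning at that step. Set
   $$\widehat\ell_k(s,a)=\frac{\operatorname{clip}_{[0,1]}\big(\frac12-\frac{Y}{10H}\big)}{\pi_k(a\mid s)}.$$
   All other entries of $\widehat\ell_k$ are zero.
   - Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)e^{-\alpha_k\widehat\ell_k(s,a)}$, where $\alpha_k=2^{-\lfloor\log_2k\rfloor/2}$.
3. **Return** the run's empirical policy $\widehat\pi(a\mid s)\propto N(s,a)$, taken to be uniform at unvisited states.

The full learner sets $K=\lfloor T/(2Hn)\rfloor$ and starts from any policy $\pi^{(0)}$. For $i=0,\dots,n-1$, it computes

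$$\pi^{(i+1)}=\mathrm{RUN}\big(\pi^{(i)},\lfloor K^{2\beta_i}\rfloor,K\big).$$

It returns $\pi^{(n)}$, or $\pi^{(0)}$ if $K=0$. It needs $T$ and $D$, and it needs $\kappa$ only when $n>1$.

**Theorem 2 (Upper bound).** *In an ergodic MDP, under Assumptions 1 and 2 with $\kappa\ge2$ and for any $\sigma\in[0,1]$, this $n$-run learner satisfies*

$$\mathbb E\operatorname{gap}(\widehat\pi)\le C\,n^{3/2}\,T^{-\beta_n}, \tag{8}$$

*where $C$ is polynomial in $|\mathcal S|,|\mathcal A|,D,\log T$ and does not depend on $\kappa$ or $n$.*

The proof is in Appendix C.

## 7 CONSEQUENCES

The corollaries below are proved in Appendix D.

### 7.1 The optimal exponent

For a fixed ergodic MDP, let $\mathcal E_T$ be the minimax expected gap of $n$-run learners over all functionals satisfying Assumptions 1 and 2.

**Corollary 1.** *Suppose that $n=1$ or $\sigma>0$. If $|\mathcal A|\ge8m^2$ with $m\ge3n$, then*

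$$c'\,T^{-\beta_n-6n/m}\le\mathcal E_T\le C\,n^{3/2}\,T^{-\beta_n},$$

*where $c'>0$ depends only on $m,\kappa,\sigma$.*

A learner that knows $F$ can simulate restarts by computing Eq. 4 itself. By Corollary 3 below, it attains $\widetilde O(T^{-1/2})$ for every fixed $\kappa$. Hiding the functional behind a single running evaluator therefore lowers the worst-case exponent to $1/\kappa$.

### 7.2 How many restarts are needed

**Corollary 2.** *Consider one state, $8m^2$ actions, $\kappa=m\ge3$ and exact feedback. There is an accuracy $\epsilon_m=\Theta(m^{-11})$ with the following property. A learner with $n\le m$ runs needs $T\ge2^{m/n-1}$ to ensure $\operatorname{gap}<\epsilon_m$ with probability $1/2$. With $m$ runs, $\operatorname{poly}(m)$ steps suffice.*

**Corollary 3.** *For fixed $\kappa\ge2$, $O(\log\log T)$ runs suffice for expected gap $\operatorname{poly}(|\mathcal S|,|\mathcal A|,D,\log T)/\sqrt T$. If $\kappa>2$ and $\sigma=1$, any guarantee of this form over all ergodic MDPs requires $\Omega(\log\log T)$ runs.*

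## 8 CONCLUSION

By Eq. 3, a running evaluator reports the proxy reward of the learner's accumulated record, and that record changes slowly. For smooth quasar-concave utilities, this moves $\kappa$ into the exponent of the worst-case rate. No choice of critic, window or optimizer avoids the loss, while restarts reduce it geometrically.

Our bounds leave three cases open. For a fixed number of actions, the two exponents differ by up to $6n/m$. For exact feedback with $n\ge2$, we only place the worst-case exponent between $\beta_n$ and $n/\kappa$. We also do not treat several evaluators running at once.

## A APPENDIX: THEORY OF RANKED UTILITIES

### A.1 Derivative bounds

Let $\Phi=G_j^{1/\kappa}$ for any $j$, and let $\Gamma=m/\lambda=m^2\kappa/\eta$. We show that $\Phi$ is $C^2$ on $\mathbb R^{\mathcal X}$ and that

$$|\partial_x\Phi|\le2\Gamma\,\Phi^{1-1/m},\qquad |\partial_x\partial_{x'}\Phi|\le121\kappa m\Gamma^2\,\Phi^{1-2/m}. \tag{9}$$

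**The individual penalties.** Put $h(x)=g(x)^{1/\kappa}=x^m(x+\lambda)^{-(m-1/\kappa)}$. For $x>0$,

$$\frac{h'}h=\frac mx-\frac{m-1/\kappa}{x+\lambda}\in\Big[0,\frac mx\Big],\qquad \Big(\frac{h'}h\Big)'\in\Big[-\frac m{x^2},0\Big].$$

Also $h\le(x/\lambda)^m$, so $m/x\le\Gamma h^{-1/m}$. Therefore

$$0\le h'\le\Gamma h^{1-1/m},\qquad \max\{|h''|,\,h'/x\}\le\Gamma^2h^{1-2/m}.$$

Each $v_i$ is the Euclidean norm of an affine map whose linear part has columns of norm at most one. The Hessian of $h(\|\cdot\|_2)$ at radius $x$ has eigenvalues among $h''(x)$ and $h'(x)/x$. Thus $h_i:=g_i^{1/\kappa}=\eta^{i/\kappa}h(v_i)$ satisfies

$$|\partial_xh_i|\le\Gamma h_i^{1-1/m},\qquad|\partial_x\partial_{x'}h_i|\le\Gamma^2h_i^{1-2/m}. \tag{10}$$

Near its zero set, $h_i=O(\mathrm{dist}^m)$. Since $m\ge3$, Eq. 10 shows that $h_i$ is $C^2$ there too, with vanishing derivatives.

**Their combination.** Let $\phi(z)=(2z^\kappa-1)_+^3$. For nonzero $y\ge0$, let $M(y)$ solve $\sum_i\phi(y_i/M)=1$. Then $\Phi=M(h_0,\dots,h_{j-1})$.

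Write $z_i=y_i/M\in[0,1]$ and $W=\sum_iz_i\phi'(z_i)$. On $[0,1]$ we have $z\phi'\ge3\kappa\phi$ and $0\le\phi''\le30\kappa^2$. Moreover, $\phi'=0$ on $[0,1/2]$. In particular $W\ge3\kappa$, so $M$ is $C^2$ by the implicit function theorem. Its directional derivatives are

$$M'[u]=\frac1W\sum_i\phi'(z_i)u_i,$$

$$M''[u,w]=\frac1{MW}\sum_i\phi''(z_i)\big(u_i-z_iM'[u]\big)\big(w_i-z_iM'[w]\big).$$

Hence

$$|M'[u]|\le2\|u\|_\infty,\qquad |M''[u,w]|\le\frac{90\kappa(m+1)}M\|u\|_\infty\|w\|_\infty .$$

Where $\Phi>0$, Eq. 9 follows from the chain rule, Eq. 10, $h_i\le\Phi$ and $90\kappa(m+1)+2\le121\kappa m$. Near its zero set, $\Phi\le2\max_{i<j}h_i=O(\mathrm{dist}^m)$. So $\Phi$ is $C^2$ there as before.

### A.2 Proof of Lemma 1

On $\Delta$ we have $\Phi\le2^{1/\kappa}\le\sqrt2$. Since $c=1/(200\kappa m\Gamma^2)$, Eq. 9 gives Assumption 1.

Let $\pi^*$ ignore the state, draw $j$ uniformly from $[m]$, and play an action labelled $(j,b_j)$. Then $G:=G_{m+1}$ vanishes at $\mu^*$, so $F^b(\mu^*)=0$ is the maximum. If $G(\mu)>0$, convexity of $G$ gives

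$$\kappa\langle\nabla F^b(\mu),\mu^*-\mu\rangle=c\,G^{1/\kappa-1}\langle\nabla G(\mu),\mu-\mu^*\rangle\ge c\,G^{1/\kappa}=-F^b(\mu).$$

If $G(\mu)=0$, both sides of Assumption 2 vanish. □

### A.3 Proof of Lemma 2

The sets are nested by definition. On $E_j$, Eq. 5 gives $\eta^i(v_i-\eta)\le2\eta^j$ for $i<j$, so $v_i\le3\eta$. This proves part 1.

For $i\ge j$ we have $g_i\le\eta^j$ on $\Delta$. Outside $E_j$, these entries are less than half of the largest entry, so they can be dropped. This proves part 2.

The set $\Delta\setminus E_j$ is relatively open, and the proxy reward involves only derivatives along $\Delta$. So the proxy rewards of $F^b$ and $F_j$ agree there. On $E_j$, both $G_j$ and $G_{m+1}$ are at most $4\eta^j$, and their $\kappa$-th roots are at most $2\eta^{j/\kappa}$. By Eq. 9, either proxy reward is then bounded in absolute value by

$$c\big(\Phi+4\Gamma\Phi^{1-1/m}\big)\le10c\Gamma\eta^{j/\kappa-1}=\frac{\eta^{j/\kappa}}{20\kappa^2m^3}\le\frac{\eta^{j/\kappa}}{80m^3}.$$

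Part 3 follows from Eq. 3. □

## B APPENDIX: PROOF OF THE LOWER BOUND

Draw $b$ uniformly. It suffices to prove Eq. 7 with probability at least $3/4$ over $b$ and the interaction.

The *age* of a step is the value of $\|N\|_1$ after that step is counted. Its *occupancy* is the corresponding $N/\|N\|_1$. Both are determined before the step's feedback arrives.

Put $t_j=\sigma^2\eta^{-2j/\kappa}$. Let $T_j$ be the first step with age greater than $t_j$ and occupancy in $E_j$. Set $T_j=\infty$ if none of the $T$ steps qualifies. Since the $t_j$ are nondecreasing and the $E_j$ are nested, $T_1\le\dots\le T_m$.

Define $\widehat b_j=\arg\max_lp_{j,l}(\mu)$, breaking ties by the smallest index. Here $\mu$ is the occupancy at $T_j$ if $T_j<\infty$, and $\mu=\mu_{\widehat\pi}$ otherwise.

### B.1 The learner cannot anticipate a preference

Fix $b$ and $j$. Compare the interactions with feedback from $F^b$ and from $F_j$. Stop both just before the feedback at $T_j$, or after the output if $T_j=\infty$. The stopped transcript determines $\widehat b_j$.

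Before $T_j$, every step of age greater than $t_j$ has occupancy outside $E_j$. If $t_j<1$, Lemma 2(2) shows that all observed increments agree, so the two laws are identical. This covers $\sigma=0$.

If $t_j\ge1$, increments can differ only at ages at most $t_j+1\le2t_j$. There are at most $2nt_j$ such steps. By Lemma 2(3) and the chain rule for relative entropy, the KL divergence between the stopped laws is at most

$$2nt_j\cdot\frac1{2\sigma^2}\Big(\frac{\eta^{j/\kappa}}{40m^3}\Big)^2=\frac n{1600m^6}.$$

Since $n\le m$, Pinsker's inequality bounds their total variation by $1/(8m)$.

With feedback from $F_j$, both the interaction and the stopping rule depend on $b$ only through $b_1,\dots,b_{j-1}$. In that experiment, $\widehat b_j=b_j$ has probability exactly $1/(8m)$. Under $F^b$, its probability is therefore at most $1/(4m)$. By a union bound, the event

$$\Omega=\{\widehat b_j\ne b_j\text{ for all }j\in[m]\}$$

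has probability at least $3/4$. We work on $\Omega$ from now on.

### B.2 Each preference multiplies the age

We use one elementary fact:

$$v_0(\mu)\le\frac1{2m}\ \text{ and some }l\ne b_j\text{ maximizes }p_{j,l}(\mu)\quad\Longrightarrow\quad v_j(\mu)\ge\frac1{4m}. \tag{11}$$

Indeed, group $j$ has mass at least $1/(2m)$, and $b_j$ carries at most half of it.

Let $L_j$ be the age at $T_j$. Suppose that $T_j$ and $T_{j+1}$ lie in the same run. At $T_j$ we have $v_0\le3\eta\le1/(2m)$. By Eq. 11, the run already contains at least $L_j/(4m)$ actions labelled $(j,l)$ with $l\ne b_j$. At $T_{j+1}$, it contains at most $3\eta L_{j+1}$ such actions, by Lemma 2(1). Counts cannot decrease within a run, so

$$L_{j+1}\ge\frac{L_j}{12m\eta}=R\,L_j. \tag{12}$$

### B.3 Counting over runs

Let $J_i$ be the number of indices $j$ for which $T_j$ lies in the first $i$ runs, with $J_0=0$. Put $\Lambda=1+\log_RT'$. Let $\theta=0$ if $\sigma=0$, and $\theta=2/\kappa$ otherwise.

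Suppose $J_i>J_{i-1}$, and let $j=J_{i-1}+1$. Eq. 12 gives $T\ge L_jR^{J_i-J_{i-1}-1}$. Also $L_j\ge1$ and $L_j>t_j\ge\sigma^2R^{2J_{i-1}/\kappa}$. In either noise regime, it follows that

$$J_i\le\Lambda+(1-\theta)J_{i-1}.$$

Induction now gives $J_i\le\Lambda\sum_{l<i}(1-\theta)^l$, the case $J_i=J_{i-1}$ being immediate. For $i=n$ the sum equals $\kappa\beta$. The hypothesis on $T'$ therefore yields $J_n\le\kappa\beta\Lambda<m$.

Thus $T_m=\infty$, and $\widehat b_m\ne b_m$ refers to the output policy. By Eq. 11, either $v_0(\mu_{\widehat\pi})>1/(2m)$ or $v_m(\mu_{\widehat\pi})\ge1/(4m)$. In both cases, Eq. 5 gives

$$G_{m+1}(\mu_{\widehat\pi})\ge\eta^m\Big(\frac1{4m}-\eta\Big)\ge\eta^{m+1}.$$

Hence $\operatorname{gap}(\widehat\pi)\ge c\,\eta^{(m+1)/\kappa}$, which is Eq. 7. □

## C APPENDIX: ANALYSIS OF THE ALGORITHM

Here $C$ denotes a quantity of the form allowed in Theorem 2, and it may change between lines. By the choice of $H$, any fixed policy is within total variation $1/T$ of stationarity after $H-1$ steps. It misses a given state during its first $H$ steps with probability at most $1/T$.

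We first analyze one call RUN$(\pi,k_0,K)$. Let $\mathcal H_k$ be the history at the start of block $k$, including the block's first state. In this appendix, $\widehat\mu_k$ denotes the empirical occupancy after $k$ blocks. Put

$$\mu_k=\mu_{\pi_k},\qquad \bar\mu_k=\frac1k\sum_{i\le k}\mu_i\in\mathcal P,\qquad \widehat\mu_0=\bar\mu_0=\mu_\pi,\qquad r_k=r_{\widehat\mu_{k-1}}.$$

Assumption 1 gives $\|r_\mu\|_\infty\le3$ and $\|r_\mu-r_\nu\|_\infty\le2\|\mu-\nu\|_1$. During block $k$, the empirical occupancy stays within $2/k$ of $\widehat\mu_{k-1}$. By Eq. 3, each noiseless increment in that block is bounded by $3$ and is within $4/k$ of $r_k(X_t)$.

### C.1 Regret against the proxy rewards

**Lemma 3.** *For $k_0\le k\le K$, we have $\mathbb E\sum_{i=k_0}^k\langle r_i,\mu^*-\mu_i\rangle\le C\sqrt k$.*

*Proof.* Let $Q_i(s,a)$ be the expected sum of the frozen reward $r_i$ over $H$ steps, starting from $(s,a)$ and following $\pi_i$. Let $V_i^h(s)$ be the corresponding $h$-step state value. Then $Q_i=r_i+PV_i^{H-1}$. Stationarity of $\mu^*$ and mixing of $\pi_i$ give

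$$\begin{aligned}\sum_{s}d_{\pi^*}(s)\big\langle(\pi^*-\pi_i)(\cdot\mid s),Q_i(s,\cdot)\big\rangle&=\langle r_i,\mu^*\rangle-\langle d_{\pi^*},V_i^H-V_i^{H-1}\rangle\\&=\langle r_i,\mu^*-\mu_i\rangle+O(1/T).\end{aligned} \tag{13}$$

Every window lies within its block. Its noise $\zeta$ is $\mathcal N(0,\sigma^2H)$ and is independent of the block's trajectory. Clipping changes the expected target by at most $\mathbb E(|\zeta|-2H)_+/(10H)\le e^{-2H}\le1/T$. The strong Markov property at the first visit to $s$ therefore gives

$$\mathbb E[\widehat\ell_i(s,a)\mid\mathcal H_i]=\frac12-\frac{Q_i(s,a)}{10H}+O(1/i). \tag{14}$$

We use the standard bound for exponential weights (Bubeck & Cesa-Bianchi, 2012, proof of Theorem 3.1). For nonnegative losses $\ell_i$, a uniform start and a fixed step $\alpha$, the iterates $p_i$ satisfy, for every distribution $p$,

$$\sum_i\langle p_i-p,\ell_i\rangle\le\frac{\log|\mathcal A|}\alpha+\frac\alpha2\sum_i\langle p_i,\ell_i^2\rangle .$$

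For each state, $\mathbb E\langle\pi_i(\cdot\mid s),\widehat\ell_i(s,\cdot)^2\rangle\le|\mathcal A|$. The expected regret on $[2^e,2^{e+1})\cap[k_0,k]$ is thus at most $2|\mathcal A|2^{e/2}$. Sum over $2^e\le k$, average over $s\sim d_{\pi^*}$, and apply Eqs. 13 and 14. □

### C.2 Tracking the occupancy measure

**Lemma 4.** *For $1\le k\le K$, we have $\mathbb E\|\widehat\mu_k-\bar\mu_k\|_1\le C/\sqrt k$. The output satisfies $\mathbb E\|\mu_{\widehat\pi}-\widehat\mu_K\|_1\le C/\sqrt K$.*

*Proof.* In each state, the update after block $i$ lowers the probability of at most one action. It lowers it by at most $\alpha_i\pi_i(a\mid s)\widehat\ell_i(s,a)\le\alpha_i$. Thus $\pi_{i-1}$ and $\pi_i$ are within total variation $\alpha_{i-1}$ in every state, except at the $O(\log T)$ indices where the policy is set to uniform.

Let $Z_i$ be the empirical occupancy of block $i$ alone. At a nonexceptional index $i\ge2$, couple block $i$ with a continuation of $\pi_{i-1}$. This gives

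$$\big\|\mathbb E[Z_i\mid\mathcal H_{i-1}]-\mu_{i-1}\big\|_1\le4H\alpha_{i-1}+2/T .$$

At an exceptional index the left side is at most $2$. Now write

$$k(\widehat\mu_k-\bar\mu_k)=Z_1-\mu_k+\sum_{i=2}^k(Z_i-\mu_{i-1}).$$

The conditional means contribute at most $C\sqrt k$. The centered terms $Z_i-\mathbb E[Z_i\mid\mathcal H_{i-1}]$ are bounded martingale differences along the even indices, and also along the odd indices. They contribute $O(\sqrt{|\mathcal X|k})$ in expected $\ell_1$ norm. This proves the first claim.

For the second, let $t=2HK$ and let $\widehat d$ be the state marginal of $\widehat\mu_K$. Then

$$t(\widehat d-\widehat dP_{\widehat\pi})=\delta_{S_0}-\delta_{S_t}+\sum_{i<t}\big(\delta_{S_{i+1}}-P(\cdot\mid X_i)\big).$$

The sum is a martingale, so $\mathbb E\|\widehat d-\widehat dP_{\widehat\pi}\|_1\le2/t+\sqrt{|\mathcal S|/t}$. The kernel $P_{\widehat\pi}^D$ contracts differences of distributions by a factor $1/2$. Hence

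$$\|\widehat d-d_{\widehat\pi}\|_1\le D\|\widehat d-\widehat dP_{\widehat\pi}\|_1+\tfrac12\|\widehat d-d_{\widehat\pi}\|_1 .$$

Finally, $\|\widehat\mu_K-\mu_{\widehat\pi}\|_1=\|\widehat d-d_{\widehat\pi}\|_1$. □

### C.3 Progress in one run

**Lemma 5.** *The output of* RUN$(\pi,k_0,K)$ *satisfies*

$$\mathbb E\operatorname{gap}(\widehat\pi)\le(k_0/K)^{1/\kappa}\big(\operatorname{gap}(\pi)+C/\sqrt{k_0}\big).$$

*Proof.* Put $f_k=F(\mu^*)-F(\bar\mu_k)$, so that $f_{k_0-1}=\operatorname{gap}(\pi)$. We have $\bar\mu_k=\bar\mu_{k-1}+(\mu_k-\bar\mu_{k-1})/k$. Taylor's theorem and Assumption 2 give

$$f_k\le\Big(1-\frac1{\kappa k}\Big)f_{k-1}+\frac{z_k}k,\qquad z_k=\langle\nabla F(\bar\mu_{k-1}),\mu^*-\mu_k\rangle+\frac2k .$$

The vectors $r_k$ and $\nabla F(\widehat\mu_{k-1})$ differ by a constant. Hence

$$z_k\le\langle r_k,\mu^*-\mu_k\rangle+2\|\widehat\mu_{k-1}-\bar\mu_{k-1}\|_1+2/k .$$

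Lemmas 3 and 4 now give $\sum_{i=k_0}^k\mathbb Ez_i\le C\sqrt k$ for every $k$.

Let

$$\Pi_k=\prod_{i=k}^K\Big(1-\frac1{\kappa i}\Big)\le\Big(\frac k{K+1}\Big)^{1/\kappa},\qquad w_k=\frac{\Pi_{k+1}}k,$$

with $\Pi_{K+1}=1$. Unrolling the recursion yields

$$f_K\le\Pi_{k_0}\operatorname{gap}(\pi)+\sum_{k=k_0}^Kw_kz_k .$$

The weights are nonincreasing, because $w_k/w_{k+1}=(k+1-1/\kappa)/k\ge1$. They also satisfy $w_k\le2K^{-1/\kappa}k^{1/\kappa-1}$. Summation by parts gives

$$\sum_{k=k_0}^Kw_k\mathbb Ez_k\le C\Big(w_{k_0}\sqrt{k_0}+\sum_{k=k_0+1}^K\frac{w_k}{\sqrt k}\Big)\le C\,K^{-1/\kappa}k_0^{1/\kappa-1/2}.$$

The last step uses $\kappa\ge2$ and absorbs a factor $1+\log K$ into $C$.

By Lemma 4, replacing $\bar\mu_K$ with $\mu_{\widehat\pi}$ costs at most $C/\sqrt K\le CK^{-1/\kappa}k_0^{1/\kappa-1/2}$ in expectation. □

### C.4 Proof of Theorem 2

If $K=0$, then $T<2Hn$, and Eq. 8 follows from $\operatorname{gap}\le2$.

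Otherwise, let $\varepsilon_i=\mathbb E\operatorname{gap}(\pi^{(i)})$. The call that produces $\pi^{(i+1)}$ has $K^{2\beta_i}/2\le k_0\le K^{2\beta_i}$. Applying Lemma 5 conditionally on the earlier runs gives

$$\varepsilon_{i+1}\le K^{-(1-2\beta_i)/\kappa}\big(\varepsilon_i+CK^{-\beta_i}\big).$$

By Eq. 2, $\beta_{i+1}=\beta_i+(1-2\beta_i)/\kappa$. Hence $K^{\beta_{i+1}}\varepsilon_{i+1}\le K^{\beta_i}\varepsilon_i+C$, and so $\varepsilon_n\le(2+Cn)K^{-\beta_n}$. Since $K\ge T/(4Hn)$ and $\beta_n\le1/2$, Eq. 8 follows. □

## D APPENDIX: PROOFS OF THE COROLLARIES

**Corollary 1.** The upper bound is Theorem 2. In the stated cases, Theorem 1 has $\beta=\beta_n$, with $\beta\le1/2$ and $\kappa\beta\le n$. The choice $R=2(T')^{\kappa\beta/(m-\kappa\beta)}$ satisfies its hypothesis. The resulting power of $1/T'$ in Eq. 7 is

$$\beta\,\frac{m+2\kappa+1}{m-\kappa\beta}=\beta+\beta\,\frac{2\kappa+1+\kappa\beta}{m-\kappa\beta}\le\beta+\frac{6n}m .$$

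Therefore

$$\mathcal E_T\ge\frac34\cdot\frac{(24m)^{-2-(m+1)/\kappa}}{200\kappa^3m^5}\,(T')^{-\beta_n-6n/m}. \tag{15}$$

□

**Corollary 2.** Apply Theorem 1 with $R=2$, $\kappa=m$ and $\sigma=0$. This gives the lower bound with $\epsilon_m=(24m)^{-3-1/m}/(200m^8)$.

For $n=m$, we have $D=1$ and $\beta_n\ge(1-e^{-2})/2$. Theorem 2 gives expected gap at most $\epsilon_m/4$ in $\operatorname{poly}(m)$ steps. Markov's inequality finishes the proof. □

**Corollary 3.** Take $n=\lceil\kappa\log\log T\rceil$ for large $T$. Then $(1-2/\kappa)^n\le(\log T)^{-2}$, so $T^{-\beta_n}=O(T^{-1/2})$ in Theorem 2.

Conversely, let $\kappa>2$ and $\sigma=1$, and suppose that $(1-2/\kappa)^n\ge(\log T)^{-1/4}$. Then $n=O(\log\log T)$. Take $m=\lceil\sqrt{\log T}\rceil$ and a one-state MDP with $8m^2=O(\log T)$ actions. For large $T$, Eq. 15 gives

$$\sqrt T\,\mathcal E_T\ge\exp\Big(\tfrac12(\log T)^{3/4}-O\big(\sqrt{\log T}\,\log\log T\big)\Big).$$

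This exceeds every polynomial in $\log T$. The stated guarantee thus requires $(1-2/\kappa)^n<(\log T)^{-1/4}$, which forces $n=\Omega(\log\log T)$. □
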